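# A short proof of finite-time convergence for distributed weighted least-squares estimation on acyclic networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed estimation; Weighted least squares; Gaussian belief propagation; Back-substitution

## Abstract

In this paper we revisit the finite-time algorithm of Marelli and Fu for distributed weighted least-squares estimation. Their theorem concerns an acyclic network with a measurement matrix of full column rank and a non-singular noise covariance. It states that every matrix which the algorithm inverts is non-singular, and that each node holds its part of the global estimate once the number of iterations reaches its radius. We derive both assertions from one back-substitution identity. The proof has no auxiliary lemmas, and uses positive definiteness only to ensure that principal submatrices are invertible. It therefore extends to non-Hermitian acyclic systems whose connected principal submatrices are invertible, and to bounded communication delays, with a proportionally longer convergence time.

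## 1. Introduction

In a power grid or a sensor network, each node typically needs only a few of the unknown parameters, although their weighted least-squares (WLS) estimate depends on measurements taken throughout the system. Marelli and Fu (2015) gave two methods for computing this estimate by communication between neighbors. The first is a Richardson iteration, whose tuning is the subject of their Theorems 6–8. The second is a message-passing algorithm, and their Theorem 15 states that it is well defined and exact in finite time on acyclic networks. We take the latter as their main theorem, and do not treat the tuning results. Exactness on trees is also a starting point for the analysis of networks with loops (Weiss & Freeman, 2001; Zhang & Fu, 2019).

Earlier arguments for this result, and for its scalar versions, fall into four groups. The first uses block matrix inversion. Marelli and Fu (2015) derive a two-node lemma and a star lemma from the block inversion formula, and use them to propagate the estimates and covariances of two families of reduced WLS problems. The second is probabilistic. It combines the exactness of belief propagation on trees (Pearl, 1988) with the evaluation of Gaussian messages (Weiss & Freeman, 2001). For self and edge measurements, Yang, Zhang, and Fu (2020) show that the resulting recursion is equivalent to that of Marelli and Fu. The third expands the inverse of the information matrix in walks or paths (Giscard, Choo, Thwaite, & Jaksch, 2016; Malioutov, Johnson, & Willsky, 2006). In this way Cai, Zhang, and Fu (2019) treat scalar systems with generalized diagonal dominance, using one induction for each component of the messages.

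The fourth group is the simplest we know of, and the closest to this work. It identifies message passing on a tree with Gaussian elimination from the leaves to the root (Fanaskov, 2019; Plarre & Kumar, 2004; Shental, Bickson, Siegel, Wolf, & Dolev, 2008, Proposition 14). This identification gives exactness provided that the pivots are invertible. For the full theorem, a second argument must show that they are, including those formed before the messages settle. The standard way is to truncate the tree and show that each elimination step leaves a positive definite Schur complement.

In this paper we replace these two arguments by one substitution. We give the root an *arbitrary* value and substitute outward. The resulting vector satisfies every equation of the truncated system except the one at the root, where its residual equals that of the root's local equation. Both sides are affine in the root value. Comparing linear terms gives invertibility, and comparing constant terms gives exactness. There is no sequence of eliminated systems, and no block inversion formula or property of Schur complements is needed. The induction hypothesis is only that the algorithm has not yet met a singular matrix.

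The individual tools are not new. Elimination and back-substitution on trees are classical (Parter, 1961). Tracing messages backward in time is the unwrapping used by Weiss and Freeman (2001). Our truncated branches also appear in Marelli and Fu (2015) and Cai et al. (2019), and the latter likewise treat a node's estimate as one more message. Our contribution is the shorter proof obtained by leaving the root value free.

Section 2 sets up the estimation problem. Section 3 states the algorithm, the theorem and an extension. Section 4 works out two examples, and Section 5 concludes. The proofs are in the Appendix.

**Notation 1.** We write $\mathbb N_0=\mathbb N\cup\{0\}$, and $X^*$ for the conjugate transpose of $X$. If the blocks of a matrix $X$ and a vector $x$ are indexed by nodes, then $X_{\mathcal T}$ and $x_{\mathcal T}$ are the principal submatrix and the subvector indexed by a set $\mathcal T$ of nodes. Single blocks are written $X_{i,j}$ and $x_i$, or $[\,\cdot\,]_{i,j}$ and $[\,\cdot\,]_i$.

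## 2. Problem description

The network has nodes $i=1,\dots,I$. Node $i$ has an unknown vector $x_i\in\mathbb C^{d_i}$ and a measurement

$$y_i=\sum_{j=1}^I A_{i,j}x_j+v_i, \tag{1}$$

with independent noises $v_i\sim\mathcal N(0,R_i)$. In stacked form, $y=Ax+v$, where $v$ has covariance $R=\operatorname{diag}\{R_1,\dots,R_I\}$.

**Assumption 2.** The columns of $A$ are linearly independent, and the covariance $R$ is invertible.

The WLS estimate is then

$$\hat x=\Psi^{-1}\alpha,\qquad \Psi=A^*R^{-1}A,\qquad \alpha=A^*R^{-1}y. \tag{2}$$

The matrix $\Psi$ is positive definite, so each $\Psi_{\mathcal T}$ is invertible. Node $i$ seeks the block $\hat x_i$.

**Definition 3.** Distinct nodes $i$ and $j$ are *neighbors*, and are joined by an edge, if $\Psi_{i,j}\neq0$ or $\Psi_{j,i}\neq0$. The set $\mathcal B_i$ consists of $i$ and its neighbors. The network is *acyclic* if this graph has no cycle. We write $d_{i,j}$ for the graph distance. The *radius* $\rho_i$ is the largest distance from $i$ to a node of its connected component.

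**Assumption 4.** Node $i$ can exchange messages with its neighbors, and knows $\alpha_i$ and the blocks $\Psi_{j,i}$ and $\Psi_{i,j}$, for $j\in\mathcal B_i$.

## 3. Finite-time method for WLS estimation

### 3.1. The algorithm and its convergence

Node $i$ keeps a square matrix $S_{i,j}(t)$ and a vector $h_{i,j}(t)$ for each $j\in\mathcal B_i$. The pair with $j=i$ gives its estimate, and the other pairs give its messages.

---

**Algorithm 1 - distributed WLS estimation** (Marelli & Fu, 2015, Algorithm 4). At each time $t\in\mathbb N_0$, every Node $i$ performs three steps.

(1) For each $j\in\mathcal B_i$, it forms

$$S_{i,j}(t)=\Psi_{i,i}-\sum_{k\in\mathcal B_i\setminus\{i,j\}}\Gamma_{k,i}(t-1),\qquad
h_{i,j}(t)=\alpha_i-\sum_{k\in\mathcal B_i\setminus\{i,j\}}\gamma_{k,i}(t-1), \tag{3}$$

where both sums are omitted at $t=0$.

(2) To each neighbor $j$, it sends

$$\Gamma_{i,j}(t)=\Psi_{j,i}S_{i,j}(t)^{-1}\Psi_{i,j},\qquad
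\gamma_{i,j}(t)=\Psi_{j,i}S_{i,j}(t)^{-1}h_{i,j}(t). \tag{4}$$

(3) It outputs $\check x_i(t)=S_{i,i}(t)^{-1}h_{i,i}(t)$.

---

**Remark 5.** In the notation of Marelli and Fu, $\check\Sigma_i=S_{i,i}^{-1}$ and, for $j\ne i$, $\check\Sigma_{i,j}=S_{i,j}^{-1}$ and $\check x_{i,j}=S_{i,j}^{-1}h_{i,j}$. Their displayed message step has $\check x_i(t-1)$ and $\check\Sigma_i(t-1)$ where (4) has $\check x_{i,j}(t)$ and $\check\Sigma_{i,j}(t)$. We read this as an indexing slip. The recursion (3)–(4) is the one which their proof analyzes, and it agrees with the restatement in Yang et al. (2020, Algorithm 1). Section 4.2 shows that the second index is necessary.

The following is Theorem 15 of Marelli and Fu (2015).

**Theorem 6.** *Let the network (1) be acyclic and satisfy Assumptions 2 and 4. Then $S_{i,j}(t)$ is invertible for every node $i$, every $j\in\mathcal B_i$ and every $t\in\mathbb N_0$. Moreover,*

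$$\check x_i(t)=\hat x_i\qquad\text{for all }t\ge\rho_i. \tag{5}$$

**Remark 7.** The proof also recovers the known meaning of the intermediate iterates. If $\mathcal T$ is the set of nodes within distance $t$ of Node $i$, then (A.5) gives $\check x_i(t)=[\Psi_{\mathcal T}^{-1}\alpha_{\mathcal T}]_i$ and $S_{i,i}(t)^{-1}=[\Psi_{\mathcal T}^{-1}]_{i,i}$. For $t\geq\rho_i$, the latter is the error covariance of $\hat x_i$.

### 3.2. Non-Hermitian systems and delayed messages

The proof needs neither symmetry nor synchrony. Suppose that, at time $t$, Node $i$ uses in (3) the pair sent by its neighbor $k$ at some time $\tau_{k,i}(t)\in\{0,\dots,t-1\}$, or else omits the terms of that neighbor. We say that *the delays are bounded by* $D\in\mathbb N$ if, at all times $t\ge D$, no neighbor is omitted and every $\tau_{k,i}(t)$ is at least $t-D$.

**Corollary 8.** *Let $\Psi$ be any block matrix with square diagonal blocks and an acyclic graph, and let $\alpha$ be any vector of matching size. Suppose that Assumption 4 holds and that $\Psi_{\mathcal T}$ is invertible for every connected set $\mathcal T$ of nodes. Then all $S_{i,j}(t)$ are invertible, whatever the delays and omissions. If the delays are bounded by $D$, then $\check x_i(t)=[\Psi^{-1}\alpha]_i$ for all $t\ge D\rho_i$.*

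## 4. Examples

### 4.1. A chain of three nodes

To see the proof at work, take

$$\Psi=\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix},\qquad \alpha=\begin{bmatrix}3\\4\\3\end{bmatrix},\qquad \hat x=\begin{bmatrix}1\\1\\1\end{bmatrix}.$$

The output of Node 1 at time 2 is built from the pairs

$$(S_{3,2},h_{3,2})(0)=(2,3),\qquad (S_{2,1},h_{2,1})(1)=(\tfrac32,\tfrac52),\qquad (S_{1,1},h_{1,1})(2)=(\tfrac43,\tfrac43).$$

Leave $z_1$ free, and solve $\tfrac32z_2=\tfrac52-z_1$ and then $2z_3=3-z_2$. This gives $z_2=(5-2z_1)/3$, $z_3=(2+z_1)/3$ and

$$\Psi z-\alpha=\begin{bmatrix}\tfrac43z_1-\tfrac43&0&0\end{bmatrix}^T.$$

The only remaining residual is that of the local equation of Node 1.

### 4.2. The second index in the messages

Take two nodes with $\Psi_{1,1}=\Psi_{2,2}=2$, $\Psi_{1,2}=\Psi_{2,1}=1$ and $\alpha_1=\alpha_2=3$, so that $\hat x_i=1$ and $\rho_i=1$. If (4) used $(S_{i,i},h_{i,i})$ in place of $(S_{i,j},h_{i,j})$, the outputs at times $0,1,2$ would be $\tfrac32,1,\tfrac32$. Thus (5) would fail.

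## 5. Conclusion

We proved the finite-time theorem of Marelli and Fu under its original assumptions, with complex blocks of arbitrary sizes, invertibility at every iteration, and the same convergence time at each node. Both of its assertions follow from one back-substitution with a free root value. The same calculation covers bounded delays, and non-Hermitian acyclic systems whose connected principal submatrices are invertible.

## Appendix A. Proofs of Section 3

### A.1. Proof of Theorem 6

We use induction on $t$. Suppose that all matrices $S_{i,j}(s)$ with $s<t$ are invertible, so that (3) is defined at time $t$. For $t=0$ this assumes nothing.

Fix a node $r$ and $j\in\mathcal B_r$. Root the component of $r$ at $r$, discard the branch starting at $j$ if $j\neq r$, and let $\mathcal T$ be the set of remaining nodes within distance $t$ of $r$. For $i\in\mathcal T$, let $\mathcal C_i$ be its set of children in $\mathcal T$ and $p(i)$ its parent, with the convention $p(r)=j$. Put

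$$S_i=S_{i,p(i)}(t-d_{r,i}),\qquad h_i=h_{i,p(i)}(t-d_{r,i}).$$

By hypothesis, $S_i$ is invertible for $i\neq r$. As there are no cycles, $\mathcal C_i=\mathcal B_i\setminus\{i,p(i)\}$ if $d_{r,i}<t$, while $\mathcal C_i=\emptyset$ if $d_{r,i}=t$. In both cases, (3) and (4) read

$$S_i=\Psi_{i,i}-\sum_{k\in\mathcal C_i}\Psi_{i,k}S_k^{-1}\Psi_{k,i},\qquad
h_i=\alpha_i-\sum_{k\in\mathcal C_i}\Psi_{i,k}S_k^{-1}h_k. \tag{A.1}$$

Choose any $z_r\in\mathbb C^{d_r}$, and extend it from parents to children by

$$z_k=S_k^{-1}\left(h_k-\Psi_{k,p(k)}z_{p(k)}\right),\qquad k\in\mathcal T\setminus\{r\}. \tag{A.2}$$

Substituting (A.2) for the children of $i$ and using (A.1), we get

$$\Psi_{i,i}z_i+\sum_{k\in\mathcal C_i}\Psi_{i,k}z_k-\alpha_i=S_iz_i-h_i,\qquad i\in\mathcal T. \tag{A.3}$$

For $i=r$, the left-hand side is block $r$ of $\Psi_{\mathcal T}z-\alpha_{\mathcal T}$. For $i\ne r$, block $i$ has the one further term $\Psi_{i,p(i)}z_{p(i)}$, which cancels $S_iz_i-h_i$ by (A.2). Thus $\Psi_{\mathcal T}z-\alpha_{\mathcal T}$ equals $S_rz_r-h_r$ in block $r$, and vanishes elsewhere. Multiplying it by $\Psi_{\mathcal T}^{-1}$ and keeping block $r$ gives

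$$z_r-[\Psi_{\mathcal T}^{-1}\alpha_{\mathcal T}]_r=[\Psi_{\mathcal T}^{-1}]_{r,r}\,(S_rz_r-h_r). \tag{A.4}$$

Since $z_r$ is arbitrary, we may equate the linear terms and then the constant terms. The square matrix $S_r$ is therefore invertible, which completes the induction, and

$$S_r^{-1}=[\Psi_{\mathcal T}^{-1}]_{r,r},\qquad S_r^{-1}h_r=[\Psi_{\mathcal T}^{-1}\alpha_{\mathcal T}]_r. \tag{A.5}$$

If $j=r$ and $t\ge\rho_r$, then $\mathcal T$ is the whole component of $r$. As $\Psi$ does not couple different components, the second equality in (A.5) is then $\check x_r(t)=\hat x_r$. ∎

### A.2. Proof of Corollary 8

Only the construction of $\mathcal T$ changes. Start from $r$, with $t_r=t$ and $p(r)=j$. Having reached Node $i$, let $\mathcal C_i$ consist of those $k\in\mathcal B_i\setminus\{i,p(i)\}$ which it does not omit at time $t_i$. For each such $k$, set $p(k)=i$ and $t_k=\tau_{k,i}(t_i)<t_i$.

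Let $\mathcal T$ be the set of nodes reached. It is connected, so $\Psi_{\mathcal T}$ is invertible. By acyclicity, no node is reached twice, and every edge within $\mathcal T$ joins a parent to a child. With $S_i=S_{i,p(i)}(t_i)$ and $h_i=h_{i,p(i)}(t_i)$, equation (A.1) holds. The argument above then gives invertibility and (A.5).

Now let the delays be bounded by $D$, and take $j=r$ and $t\ge D\rho_r$. By induction on the distance from $r$, each node $i$ of the component of $r$ is reached, with $t_i\ge D(\rho_r-d_{r,i})$. Indeed, if $d_{r,i}<\rho_r$, this bound gives $t_i\ge D$. Node $i$ then omits no neighbor, and each child $k$ has $t_k\ge t_i-D$. Hence $\mathcal T$ is the whole component, and (A.5) gives $\check x_r(t)=[\Psi^{-1}\alpha]_r$. ∎
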